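# ESTIMATION OF NONLINEAR FUNCTIONALS FOR ALMOST ALL CHOICES OF SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process with intensity $nS$ is observed, where $S$ has smoothness $\beta$. The functional $\Phi(S)$ has a bounded derivative in $L_2$ which is Hölder continuous of order $\gamma\le 1$. Efficient estimates are known to exist if $\gamma>1/(2\beta)$. We ask what is needed when the estimate has to be efficient only for almost all choices of signs of the wavelet coefficients of $S$. If the moduli of the coefficients are known, the condition becomes $\gamma>1/(4\beta+1)$. If they range over a known set with $x$-entropy $O(x^{-\kappa/\beta}\log^2(1/x))$, $0\le\kappa\le1$, it becomes $\gamma>(1+\kappa)/(4\beta)$. Each condition is sufficient for all sets of its type. For an explicit set of that type it is also necessary, and efficiency can fail already at equality.

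## 1. Introduction

The usual way to estimate a smooth functional of an unknown function is to expand it around a preliminary estimate and to estimate the linear term from fresh data. For the intensity of a Poisson process this was done by Khasminskii [10].

Let $X$ be a Poisson process on $[0,1]$ with intensity $nS(t)$. Let $\Phi$ be a Fréchet differentiable functional on $L_2(0,1)$ such that, for all $S,S_1,S_2\in L_2(0,1)$,

$$\|\Phi'(S)\|\le K,\qquad \|\Phi'(S_2)-\Phi'(S_1)\|\le K\|S_2-S_1\|^\gamma,\qquad 0<\gamma\le1. \tag{1}$$

The local minimax lower bound of [10] for the variance of normalized estimates is

$$\sigma^2(S)=\int_0^1\Phi'(S,t)^2S(t)\,dt .$$

**Theorem 1.1** ([10]). *Let $S$ belong to a bounded Hölder class of smoothness $\beta$, and let (1) hold with $\gamma>1/(2\beta)$. Then there are estimates $\Phi_n$ for which $\sqrt n(\Phi_n-\Phi(S))$ is asymptotically $\mathcal N(0,\sigma^2(S))$.*

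The same condition appears in the white noise model [7], where Nemirovski [14, 15] showed that its exponent cannot be improved. Later work treats smoother functionals and high-dimensional models [5, 11, 12]. The smoothness thresholds in all these papers concern the worst parameter of a class. Ritov, Bickel, Gamst and Kleijn [17] proved that posteriors are $\sqrt n$-consistent at almost every parameter, but they assume that a uniformly $\sqrt n$-consistent estimate exists.

A classical way to pass from the worst function of a class to a typical one is to give its coefficients independent random signs [9]. We ask what becomes of the condition $\gamma>1/(2\beta)$ after this operation. The signs are not revealed to the statistician, and one estimate has to serve almost all of them. The answer depends on what is known about the moduli of the wavelet coefficients, which we call *amplitudes*.

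| Amplitudes | Condition for efficiency |
|---|---|
| arbitrary | $\gamma>1/(2\beta)$ |
| in a known set with entropy exponent $\kappa/\beta$, $0\le\kappa\le 1$ | $\gamma>(1+\kappa)/(4\beta)$ |
| one unknown number at each resolution level | $\gamma>1/(4\beta)$ |
| known | $\gamma>1/(4\beta+1)$ |

Theorem 3.3 shows that each condition is sufficient, for quadratic loss and uniformly over the amplitudes. Theorem 2.2 shows that each is necessary; in the second and fourth rows this is proved for an explicit set of amplitudes. Thus random signs alone give no gain. With one unknown amplitude per level they halve the required smoothness. With known amplitudes, every functional with a bounded Lipschitz derivative is efficiently estimable, however small $\beta>0$ is.

The reason is as follows. The method of [10] neglects a Taylor remainder of order $n^{-\beta(1+\gamma)/(2\beta+1)}$, which comes from the coefficients hidden in the noise. For most signs this remainder is close to its average over the hidden signs. That average can be computed once the hidden amplitudes are estimated, and amplitudes can be estimated more accurately than $S$. What remains is the error in the amplitudes and the fluctuation around the average. The first produces the threshold $(1+\kappa)/(4\beta)$, and the second produces $1/(4\beta+1)$.

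## 2. Statement of the problem and preliminaries

The two observation models of [10] reduce to the one above. If $n$ independent processes with intensity $S$ are observed, their sum is sufficient. If one process with intensity $S/\varepsilon$ is observed, put $n=\lfloor1/\varepsilon\rfloor$ and keep each point with probability $n\varepsilon$. So $n$ is an integer below. We write $\|\cdot\|$ for the norms of $L_2(0,1)$ and $l_2$. The letters $c,C$ denote positive constants that do not depend on $n$, the amplitudes or the signs.

Fix an orthonormal basis $\psi_1\equiv1,\psi_2,\psi_3,\dots$ of $L_2(0,1)$. The indices $2^j<i\le2^{j+1}$ form *level* $j\ge0$. We assume that

$$\sum_{2^j<i\le 2^{j+1}}|\psi_i(t)|\le C_02^{j/2}, \tag{2}$$

and that level $j$ contains at least $2^j/C_0$ functions with disjoint supports. The wavelet bases of [6] have these properties after a change of basis in the coarsest space.

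Fix $\beta,L>0$ and put

$$\mathbb A=\{a:\ 0\le a_i\le Li^{-\beta-1/2}\},\qquad S(a,\omega)=\sum_{i\ge1}\omega_ia_i\psi_i ,$$

where $\omega_1=1$ and $\omega_i=\pm1$. For regular enough wavelets and noninteger $\beta$, the bound on the amplitudes is the usual description of Hölder smoothness $\beta$. By (2), every series whose coefficients have moduli in $\mathbb A$ is bounded by one constant $C$. Let $Q$ be the law under which $\omega_2,\omega_3,\dots$ are independent and symmetric.

The statistician knows a set $\mathcal A\subset\mathbb A$ that contains $a$. We consider two cases.

**Case A.** The set $\mathcal A$ consists of one sequence. Put

$$\delta_n=n^{-(4\beta+1)/(8\beta+4)},\qquad \gamma_*=\frac1{4\beta+1}.$$

**Case B.** For some $\kappa\in[0,1]$ and all $0<x<1/2$, the set $\mathcal A$ contains an $x$-net in $l_2$ whose cardinality has logarithm at most $Cx^{-\kappa/\beta}\log^2(1/x)$. Put

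$$\delta_n=n^{-2\beta/(4\beta+1+\kappa)},\qquad \gamma_*=\frac{1+\kappa}{4\beta}.$$

In both cases $\delta_n^{1+\gamma_*}=n^{-1/2}$.

Here are the extremal examples. Let $\alpha_j=c_0L2^{-j(\beta+1/2)}$, where $c_0\le2^{-\beta-1/2}$ is so small that $C_0c_0\sum_j2^{-j\beta}\le1/2$. In Case A take $a^*$ with $a_1^*=L$ and $a_i^*=\alpha_j$ on level $j$.

In Case B split level $j$ into $2^{\lfloor\kappa j\rfloor}$ equal blocks. Let $\mathcal A_\kappa$ consist of the $a\in\mathbb A$ that are constant on each block. To verify the entropy condition, discard the levels with $2^j>Cx^{-1/\beta}$ and round the remaining $O(x^{-\kappa/\beta}\log(1/x))$ block values down to a polynomially fine grid. Note that $\mathcal A_1=\mathbb A$, while $\mathcal A_0$ has one free amplitude per level.

Put

$$\Lambda_n(S)=\int_0^1\Phi'(S,t)\,\big(n^{-1}X(dt)-S(t)\,dt\big).$$

We call $\Phi_n$ *efficient at $S$* if

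$$nE_S|\Phi_n-\Phi(S)-\Lambda_n(S)|^2\to0. \tag{3}$$

Then $\sqrt n(\Phi_n-\Phi(S))$ is asymptotically $\mathcal N(0,\sigma^2(S))$, and its second moment tends to $\sigma^2(S)$. By Le Cam's third lemma the same limit law holds along $S(1+h/\sqrt n)$ for every bounded $h$. So (3) is efficiency in the full nonparametric model at $S$.

Both bounds use a regularization of Lasry–Lions type [13]. The convex envelope in its proof is taken from [1].

**Lemma 2.1.** *Let $F$ be a function on a Hilbert space, $G$ a map of the space into itself, and $\eta,\mu>0$. Suppose that for all $x,y$*

$$|F(y)-F(x)-\langle G(x),y-x\rangle|\le\eta+\mu\|y-x\|^2 .$$

*Then there is a function $W$ with $2\mu$-Lipschitz gradient such that $|W-F|\le\eta$ and $\|W'-G\|\le5\sqrt{\eta\mu}$.*

*Proof.* Put

$$f(y)=\sup_x\big[F(x)+\langle G(x),y-x\rangle-\mu\|y-x\|^2\big]-\eta,$$
$$g(y)=\inf_x\big[F(x)+\langle G(x),y-x\rangle+\mu\|y-x\|^2\big]+\eta .$$

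Then $F-\eta\le f\le F\le g\le F+\eta$. The function $f+\mu\|\cdot\|^2$ is convex, and $g-\mu\|\cdot\|^2$ is concave. Let $\Gamma$ be the convex envelope of $g+\mu\|\cdot\|^2$, and let $W=\Gamma-\mu\|\cdot\|^2$. Then $f\le W\le g$.

The second differences of $g+\mu\|\cdot\|^2$ with step $h$ are at most $4\mu\|h\|^2$. Translating convex combinations by $\pm h$ gives the same bound for $\Gamma$. Since $\Gamma$ is convex and locally bounded, it is continuous. Hence $W+\mu\|\cdot\|^2$ is convex and $W-\mu\|\cdot\|^2$ is concave, so $W$ has a $2\mu$-Lipschitz gradient.

Comparing the expansions of $W$ and $F$ gives $|\langle W'(x)-G(x),h\rangle|\le3\eta+2\mu\|h\|^2$. Take $\|h\|=\sqrt{\eta/\mu}$. □

**Theorem 2.2.** *Let $\beta>0$ and $0<\gamma\le1$. Let $\mathcal A=\{a^*\}$ in Case A, or $\mathcal A=\mathcal A_\kappa$ in Case B. There are a functional $\Phi$ satisfying (1) and a constant $c>0$ with the following property. For any estimates $\Phi_n$, randomized or not, there are $a\in\mathcal A$ and a set of signs of $Q$-measure at least $c$ on which $S=S(a,\omega)\ge L/2$ and*

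$$\limsup_{n\to\infty}P_S\big\{|\Phi_n-\Phi(S)|\ge c\,\delta_n^{1+\gamma}\big\}\ge c. \tag{4}$$

*If $\gamma\le\gamma_*$, then at these $S$ the law of $\sqrt n(\Phi_n-\Phi(S))$ does not converge to $\mathcal N(0,\sigma^2(S))$.*

*Proof.* We use a prior under which $\omega\sim Q$ is independent of $a$, the levels are independent, $a_1=L$, and $a_i\in\{0,\alpha_j\}$ on level $j$. By the choice of $c_0$, all intensities that occur are at least $L/2$.

Let $\theta^j\in\mathbb R^{2^j}$ be the vector of coefficients of $S$ on level $j$. For large $j$ we shall find an integer $n_j$ and sets $U_j,V_j\subset\mathbb R^{2^j}$ with two properties. First, the sets are at distance at least $\rho_j$, where $\rho_j\asymp\delta_{n_j}\asymp 2^{-\tau j}$ for some $\tau>0$. Second, for $n=n_j$,

$$E\min\big\{P(\theta^j\in U_j\mid\mathcal G_j),\ P(\theta^j\in V_j\mid\mathcal G_j)\big\}\ge c, \tag{5}$$

where the $\sigma$-algebra $\mathcal G_j$ contains $X$ and all the other levels.

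*Case A.* Let $n_j=\lfloor L\alpha_j^{-2}/16\rfloor$. Choose a set $I$ of $q\asymp2^j$ indices of level $j$ for which the $\psi_i$ have disjoint supports. Let

$$U_j=\Big\{\theta\in\{\pm\alpha_j\}^{2^j}:\ \sum_{i\in I}\theta_i\le-\alpha_j\sqrt q\Big\},\qquad V_j=-U_j .$$

Points of $U_j$ and $V_j$ differ in at least $\sqrt q$ coordinates. So we may take $\rho_j=2\alpha_jq^{1/4}\asymp2^{-j(\beta+1/4)}\asymp\delta_{n_j}$.

Condition on all signs outside $I$. The restrictions of $X$ to the supports of the $\psi_i$, $i\in I$, are independent. The $i$th has one of two laws $P_i^\pm$, according to $\omega_i$. Their Kullback divergence is at most $8n_j\alpha_j^2/L\le1/2$, so their total variation distance is at most $1/2$. We can therefore write $P_i^\pm=\frac12P_i^0+\frac12\widetilde P_i^\pm$. In other words, the data can be generated by tossing a fair coin for each $i\in I$ and ignoring $\omega_i$ on heads.

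Let $\mathcal G_j$ be generated by $X$, the coins and all signs that were not ignored. Given $\mathcal G_j$, the ignored signs are independent and symmetric. With probability at least $1/2-o(1)$ there are at least $q/4$ of them, and the other signs in $I$ have a sum of modulus at most $\sqrt q$. On this event the central limit theorem bounds both probabilities in (5) away from zero.

*Case B.* Let $m=2^{\lfloor\kappa j\rfloor}$, $p=\max(1,m/8)$ and $n_j=\lfloor L\alpha_j^{-2}\sqrt{m2^{-j}}/16\rfloor$. By the Gilbert–Varshamov bound, $\{0,1\}^m$ contains $2^p$ words at mutual Hamming distances at least $m/4$. Index them by $\xi\in\{0,1\}^p$ and draw $\xi$ uniformly. Give each block the amplitude $\alpha_j$ times the corresponding letter of the word. Vectors $\theta^j$ coming from different words are, whatever the signs, at distance at least

$$\rho_j=\alpha_j2^{j/2}/2\asymp2^{-j\beta}\asymp\delta_{n_j}.$$

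Condition on the other levels, and let $S_0\ge L/2$ be the series with level $j$ removed. Let $P_0$ be the law of the process with intensity $n_jS_0$. Let $P_\xi$ be the law of $X$ given $\xi$, averaged over the signs of level $j$. The matrix $M_{ii'}=n_ja_ia_{i'}\int\psi_i\psi_{i'}/S_0\,dt$ on level $j$ has operator norm at most $2n_j\alpha_j^2/L$. With two independent sign vectors $\omega,\omega'$,

$$\int\Big(\frac{dP_\xi}{dP_0}\Big)^2dP_0=Ee^{\langle M\omega,\omega'\rangle}\le Ee^{\|M\omega\|^2/2}\le\exp\Big(\frac{2n_j^2\alpha_j^42^j}{L^2}\Big)\le e^{m/128}.$$

Let $\mathcal G_j$ be generated by $X$ and the other levels. The last bound shows that the mutual information between $\xi$ and $\mathcal G_j$ is at most $m/128\le p/16$. The bits of $\xi$ are independent, so some bit $\xi_t$ has information at most $1/16$. Pinsker's inequality gives $E|P(\xi_t=1\mid\mathcal G_j)-1/2|\le1/4$. Thus (5) holds if $U_j$ and $V_j$ are the sets of possible $\theta^j$ with $\xi_t=0$ and $\xi_t=1$. The passage from a hard decoding problem to one hard bit follows [12, 15].

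*The functional.* Apply Lemma 2.1 on $\mathbb R^{2^j}$ with

$$F=\min(1,\operatorname{dist}(\cdot,U_j)/\rho_j),\qquad G=0,\qquad \eta=1/4,\qquad \mu=\rho_j^{-2}.$$

We obtain functions $W_j$ with $|W_j|\le 5/4$, $W_j\le1/4$ on $U_j$ and $W_j\ge3/4$ on $V_j$. Moreover, $\|W_j'\|\le C/\rho_j$, and $W_j'$ is $2\rho_j^{-2}$-Lipschitz. For a large $j_1$ put

$$\Phi(S)=\sum_{j\ge j_1}\rho_j^{1+\gamma}W_j(\theta^j).$$

Then $\|\Phi'\|\le C\rho_{j_1}^\gamma$. Let $t=\|S_2-S_1\|$, and let $t_j$ be the norm of the part of $S_2-S_1$ on level $j$. Since the levels are orthogonal,

$$\|\Phi'(S_2)-\Phi'(S_1)\|^2\le C\sum_{\rho_j\le t}\rho_j^{2\gamma}+C\sum_{\rho_j>t}\rho_j^{2\gamma-2}t_j^2\le Ct^{2\gamma}.$$

So (1) holds.

Given $\mathcal G_j$, the values of $\Phi(S)$ on $\{\theta^j\in U_j\}$ and on $\{\theta^j\in V_j\}$ are separated by $\rho_j^{1+\gamma}/2$. By (5), the prior mean of $P_S\{|\Phi_{n_j}-\Phi(S)|\ge\rho_j^{1+\gamma}/4\}$ is at least $c$ for all large $j$. By Fatou's lemma, so is the prior mean of its upper limit. Fubini's theorem now gives one $a$ for which (4) holds on a set of signs of measure at least $c$, after decreasing $c$.

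This constant does not depend on $j_1$. Choose $j_1$ so large that $\sigma^2(S)<c^3$ for all the intensities considered. If $\gamma\le\gamma_*$, then $\delta_n^{1+\gamma}\ge n^{-1/2}$. Convergence to $\mathcal N(0,\sigma^2(S))$ would then make the left side of (4) at most $\sigma^2(S)/c^2<c$, a contradiction. □

## 3. Asymptotically efficient estimates

Throughout this section we are in Case A, or in Case B with $\beta>1/4$. In Case B the last inequality follows from $\gamma_*<\gamma\le1$.

### 3.1. Estimation of signs and amplitudes

Let $n$ be large. Fix $a\in\mathcal A$ and $\omega$ such that $S=S(a,\omega)\ge0$, and write $\theta_i=\omega_ia_i$. For a set of indices $J$, let $a_J$ be the sequence $a$ with its coordinates outside $J$ replaced by zeros.

Put $\ell=\log n$, and write $x\lesssim y$ if $x\le\ell^Cy$. Call an event *likely* if its complement has probability at most $Cne^{-\ell^2}$. Put

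$$\delta=\delta_n,\quad d=n^{1/(2\beta+1)},\quad r=d^{-\beta}=\sqrt{d/n},\quad s=\delta^2/r,\quad u=\ell^2/\sqrt n,\quad k=ns^2\ell^3 .$$

In Case A we have $s=n^{-1/2}$, and we set $D=d$. In Case B we set $D=\delta^{-1/\beta}$. Then $d\le D\le n^{1-c}$ and

$$\delta^2=D^{(1+\kappa)/2}/n,\qquad s^{-\kappa/\beta}=(D^2/d)^\kappa\le D^{1+\kappa}/d=ns^2 . \tag{6}$$

In both cases $n^{-1/2}\le s\le\delta\le r$. Note also that $b_i\le u$ for all $b\in\mathbb A$ and $i>d$.

We need a net that is accurate in two norms. Take an $s$-net of $\mathcal A$ as in Case B, or the set $\mathcal A$ itself in Case A. Let $\mathcal B$ consist of all sequences in $\mathbb A$ obtained from its points by changing at most $(s/u)^2$ of the coordinates $i\le d$ to multiples of $u$. By (6), $\log|\mathcal B|\le Cns^2\ell^2$, and so

$$|\mathcal B|^2e^{-k}\le e^{-\ell^2}. \tag{7}$$

A net point within $s$ of $a$ differs from $a$ by more than $u$ in at most $(s/u)^2$ coordinates, all with $i\le d$. Replacing these coordinates by $u\lfloor a_i/u\rfloor$, we find $b^0\in\mathcal B$ with

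$$\|b^0-a\|\le s,\qquad \|b^0-a\|_\infty\le u. \tag{8}$$

As in [10], we use thinning. Split $X$ into independent Poisson processes $Y_1,\dots,Y_5$ with intensity $NS$, where $N=\lfloor n/\ell\rfloor$, and a process $Z$ with intensity $n'S$, where $n'=n-5N$. Put $\theta_i^{(m)}=N^{-1}\int\psi_i\,dY_m$.

Bernstein's inequality for Poisson integrals (see [16]) gives, for bounded $f$ and $x>0$,

$$P\Big\{\Big|N^{-1}\!\int f\,dY_m-\langle f,S\rangle\Big|>C\Big(\|f\|\sqrt{x/N}+\|f\|_\infty x/N\Big)\Big\}\le2e^{-x}. \tag{9}$$

By (2), $\|\psi_i\|_\infty\le C\sqrt i$. Taking $x=\ell^2$, we see that the following event is likely:

$$|\theta_i^{(m)}-\theta_i|\le u\quad\text{for all } i\le D,\ m\le5. \tag{10}$$

The preliminary estimates are built in three steps. Ties are resolved by any fixed rule.

**Step 1: visible signs.** For $b\in\mathcal B$ put $J(b)=\{1\}\cup\{i:b_i>3u\}$. This is a subset of $[1,d]$. Choose $b'\in\mathcal B$ with $\big|b_i'-|\theta_i^{(1)}|\big|\le2u$ for all $i\le d$, or an arbitrary $b'$ if there is none. Let $J=J(b')$, $\widehat\omega_1=1$, and $\widehat\omega_i=\operatorname{sign}\theta_i^{(1)}$ for the other $i\in J$.

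**Step 2: visible amplitudes.** Let $\widehat b$ minimize $\sum_{i\in J}(\widehat\omega_i\theta_i^{(2)}-b_i)^2$ over $b\in\mathcal B$. Put

$$\widehat S=\sum_{i\in J}\widehat\omega_i\widehat b_i\psi_i .$$

**Step 3: hidden amplitudes.** In Case A put $\widehat a=a_{J^c}$. In Case B let $J'=\{i\le D\}\setminus J$, and let $\mathcal M\subset\mathcal A$ be a $\delta$-net with $\log|\mathcal M|\le CD^\kappa\ell^2$. For $b,e\in\mathcal M$ put, with the convention $0/0=0$,

$$T(b,e)=\sum_{i\in J'}\frac{b_i-e_i}{b_i+e_i}\Big(\frac{b_i^2+e_i^2}2-\theta_i^{(2)}\theta_i^{(3)}\Big).$$

Let $\widetilde b$ minimize $\max_{e\in\mathcal M}T(b,e)$ over $b\in\mathcal M$, and put $\widehat a=\widetilde b_{J'}$. This use of an antisymmetric criterion follows [2].

**Lemma 3.1.** *It is likely that all of the following hold:*

1. *$\widehat\omega_i=\omega_i$ for $i\in J$, and $a_i\le6u$ for $i\notin J$;*
2. *$\|\widehat S-S(a_J,\omega)\|\lesssim s$;*
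3. *$\|\widehat a-a_{J^c}\|\lesssim\delta$.*

*Proof.* Condition on $Y_1$ and assume (10) for $m=1$. By (8), the sequence $b^0$ is admissible in Step 1, so $b'$ satisfies the stated inequalities. If $i\in J$ and $i\ne1$, then $|\theta_i^{(1)}|>u$, and so the sign is correct. If $i\notin J$ and $i\le d$, then $|\theta_i^{(1)}|\le5u$, and so $a_i\le6u$. This proves 1.

Put $z_i=\omega_i(\theta_i^{(2)}-\theta_i)$ and $t=\|(\widehat b-a)_J\|$. The definition of $\widehat b$ gives

$$t^2\le s^2+2\sum_{i\in J}(\widehat b_i-b_i^0)z_i .$$

Apply (9) with $x=k$ to the uniformly bounded functions $\sum_{i\in J}\omega_i(b_i-b_i^0)\psi_i$, $b\in\mathcal B$. By (7), it is likely that

$$t^2\le s^2+C(t+s)\sqrt{k/N}+Ck/N .$$

Since $k/N\lesssim s^2$, this proves 2.

Assertion 3 is trivial in Case A. In Case B, let $v\in[-1,1]^{J'}$ and write

$$\sum_{J'}v_i\big(\theta_i^{(2)}\theta_i^{(3)}-a_i^2\big)=\sum_{J'}v_i\theta_i\big(\theta_i^{(2)}-\theta_i\big)+\sum_{J'}v_i\theta_i^{(2)}\big(\theta_i^{(3)}-\theta_i\big).$$

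Apply (9) to the first sum. Apply it to the second sum conditionally on $Y_2$, assuming (10) for $m=2$. In both applications $f=\sum_{J'}f_i\psi_i$ with $|f_i|\le7u$, so $\|f\|+\|f\|_\infty\le Cu\sqrt D$ by (2).

Take $x=D^\kappa\ell^3\le N$ and use (6). For any given collection of at most $|\mathcal M|$ vectors $v$, it is likely that all of them satisfy

$$\Big|\sum_{J'}v_i\big(\theta_i^{(2)}\theta_i^{(3)}-a_i^2\big)\Big|\le\nu:=Cu\sqrt{D^{1+\kappa}\ell^3/N}\lesssim\delta^2 . \tag{11}$$

Let $b\in\mathcal M$ be within $\delta$ of $a$. For $e\in\mathcal M$ put $v_i=(b_i-e_i)/(b_i+e_i)$ and $t_e=\|(b-e)_{J'}\|$. Then

$$T(b,e)=-\frac{t_e^2}2+\sum_{J'}v_i(b_i^2-a_i^2)-\sum_{J'}v_i\big(\theta_i^{(2)}\theta_i^{(3)}-a_i^2\big).$$

We have $|v_i|b_i\le|b_i-e_i|$ and $|b_i^2-a_i^2|\le2b_i|b_i-a_i|+(b_i-a_i)^2$. Hence, on the event (11),

$$T(b,e)\le-\frac{t_e^2}2+2t_e\delta+\delta^2+\nu\le-\frac{t_e^2}4+5\delta^2+\nu\qquad\text{for all }e\in\mathcal M .$$

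Since $T$ is antisymmetric and $\widetilde b$ is a minimizer,

$$\frac{t_{\widetilde b}^2}4-5\delta^2-\nu\le T(\widetilde b,b)\le\max_eT(b,e)\le5\delta^2+\nu .$$

Thus $\|(\widetilde b-a)_{J'}\|\lesssim\delta$. The coordinates of $a$ with $i>D$ have norm at most $CD^{-\beta}=C\delta$. This proves 3. □

### 3.2. Functional estimation

By (1), the first order Taylor remainder of $\Phi$ at an increment $h$ is at most

$$K\|h\|^{1+\gamma}\le K\delta^{1+\gamma}+K\delta^{\gamma-1}\|h\|^2 .$$

Lemma 2.1 gives a functional $W=W^{(n)}$ with $\lambda$-Lipschitz gradient such that

$$\lambda=2K\delta^{\gamma-1},\qquad|W-\Phi|\le K\delta^{1+\gamma},\qquad\|W'-\Phi'\|\le5K\delta^\gamma . \tag{12}$$

Define the remainder of $W$, and its average over the signs, by

$$R(x,h)=W(x+h)-W(x)-\langle W'(x),h\rangle,\qquad \overline R(x,b)=\int R\big(x,S(b,\omega)\big)\,Q(d\omega).$$

Here $b$ is any real sequence in $l_2$ with $b_1=0$. The formula $R(x,h)=\int_0^1\langle W'(x+th)-W'(x),h\rangle\,dt$ and the identity $\nabla_hR=W'(x+h)-W'(x)$ give

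$$|R(x,h)-R(x',h')|\le2\lambda\big(\|h\|+\|h'\|\big)\big(\|x-x'\|+\|h-h'\|\big). \tag{13}$$

Averaging shows that the same inequality holds for $\overline R$.

**Lemma 3.2.** *Fix $x\in L_2(0,1)$ and $b\in l_2$ with $b_1=0$.*

1. *For every $y>0$,*
$$Q\Big\{\big|R(x,S(b,\omega))-\overline R(x,b)\big|>4\lambda\|b\|_\infty\|b\|\sqrt y\Big\}\le2e^{-y}.$$
2. *Put $w_i=\partial_{b_i}\overline R(x,b)/(2b_i)$ if $b_i\ne0$, and $w_i=0$ otherwise. Then $|w_i|\le\lambda/2$. For every $e\in l_2$ with $e_1=0$,*
$$\Big|\overline R(x,e)-\overline R(x,b)-\sum_iw_i(e_i^2-b_i^2)\Big|\le\lambda\|e-b\|^2 .$$

*Proof.* For the first assertion, it is enough by continuity to consider $b$ with finite support. Let $h=S(b,\omega)$, so that $\|h\|=\|b\|$. Reversing $\omega_i$ changes $R(x,h)$ by at most

$$2|b_i|\,\big|\langle W'(x+h)-W'(x),\psi_i\rangle\big|+2\lambda b_i^2 .$$

The squares of these changes have sum at most $v=(4\lambda\|b\|_\infty\|b\|)^2$, for every $\omega$. A function on the discrete cube with this property deviates from its mean by more than $t$ with probability at most $2e^{-t^2/v}$; see [4, Theorem 5.3]. This proves 1.

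The function $\overline R(x,\cdot)$ has a $\lambda$-Lipschitz gradient and is even in each coordinate. So its $i$th partial derivative vanishes when $b_i=0$, and in general has modulus at most $\lambda|b_i|$. In the Taylor expansion at $b$ the remainder is at most $\lambda\|e-b\|^2/2$. The $i$th linear term equals

$$2w_ib_i(e_i-b_i)=w_i(e_i^2-b_i^2)-w_i(e_i-b_i)^2 .$$

This proves 2. □

We can now define the estimate. In Case A put $\Delta_n=\overline R(\widehat S,\widehat a)$. In Case B take the weights $w_i$ of Lemma 3.2 at $x=\widehat S$, $b=\widehat a$, and put

$$\Delta_n=\overline R(\widehat S,\widehat a)+\sum_{i\in J'}w_i\big(\theta_i^{(4)}\theta_i^{(5)}-\widehat a_i^{\,2}\big).$$

Let $\widetilde\Delta_n$ be the point of $[-n,n]$ nearest to $\Delta_n$, and put

$$\Phi_n=W(\widehat S)+\int_0^1W'(\widehat S,t)\Big(\frac{Z(dt)}{n'}-\widehat S(t)\,dt\Big)+\widetilde\Delta_n . \tag{14}$$

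The first two terms are the estimate of [10], applied to $W$. The third estimates the Taylor remainder. The construction uses $\Phi$, $\mathcal A$ and the constants in the assumptions, but not $\omega$.

**Theorem 3.3.** *Let $\Phi$ satisfy (1). Assume Case A, or Case B with $\beta>1/4$. Then for $Q$-almost every $\omega$ the estimate (14) satisfies*

$$\sup E_S\big|\Phi_n-\Phi(S)-\Lambda_n(S)\big|^2\le o(n^{-1})+(\log n)^C\delta_n^{2+2\gamma}. \tag{15}$$

*The supremum is over all nonnegative $S=S(a,\omega)$ with $a\in\mathcal A$. In particular, if $\gamma>\gamma_*$, then for almost every $\omega$ the estimate is efficient, uniformly over these $S$.*

*Proof.* We first select the signs. Call $\omega$ *$n$-typical* if, for all $b,b'\in\mathcal B$ and with $I=J(b')$,

$$\Big|R\big(S(b_I,\omega),S(b_{I^c},\omega)\big)-\overline R\big(S(b_I,\omega),b_{I^c}\big)\Big|\le4\lambda\|b_{I^c}\|_\infty\|b_{I^c}\|\sqrt k . \tag{16}$$

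For each pair $b,b'$, condition on the signs in $I$ and apply Lemma 3.2. By (7), the signs that are not $n$-typical have measure at most $2e^{-\ell^2}$. By the Borel–Cantelli lemma, almost every $\omega$ is $n$-typical for all large $n$.

Fix such an $\omega$. From now on probabilities refer to the observations and the thinning only, and all bounds are uniform in $a$.

By (14),

$$\begin{aligned}\Phi_n-\Phi(S)={}&\big[W(S)-\Phi(S)\big]+\int_0^1W'(\widehat S,t)\Big(\frac{Z(dt)}{n'}-S(t)\,dt\Big)\\&+\big[\widetilde\Delta_n-R(\widehat S,S-\widehat S)\big].\end{aligned} \tag{17}$$

The first term is at most $K\delta^{1+\gamma}$ in modulus, by (12).

Consider the third term on the event of Lemma 3.1. By (8), both $a_i$ and $b_i^0$ are at most $7u$ outside $J$. Hence

$$\|a_{J^c}\|+\|b^0_{J^c}\|\le14u\sqrt d+Cd^{-\beta}\lesssim r .$$

Put $x^0=S(b_J^0,\omega)$ and $h^0=S(b^0_{J^c},\omega)$. By (8) and Lemma 3.1,

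$$\|\widehat S-x^0\|\lesssim s,\qquad\|(S-\widehat S)-h^0\|\lesssim s,\qquad\|S-\widehat S\|+\|h^0\|\lesssim r .$$

Now apply (13), then (16) with $b=b^0$ and $I=J$, and then (13) for $\overline R$. Since $u\sqrt k\lesssim s$, we get

$$\big|R(\widehat S,S-\widehat S)-R(x^0,h^0)\big|\lesssim\lambda rs,$$
$$\big|R(x^0,h^0)-\overline R(x^0,b^0_{J^c})\big|\lesssim\lambda rs,$$
$$\big|\overline R(x^0,b^0_{J^c})-\overline R(\widehat S,a_{J^c})\big|\lesssim\lambda rs .$$

The dependence of $J$ on the data does no harm, because (16) holds for every $b'\in\mathcal B$. As $rs=\delta^2$,

$$\big|R(\widehat S,S-\widehat S)-\overline R(\widehat S,a_{J^c})\big|\lesssim\lambda\delta^2 . \tag{18}$$

In Case A we have $\Delta_n=\overline R(\widehat S,a_{J^c})$. In Case B the second assertion of Lemma 3.2 gives

$$\big|\Delta_n-\overline R(\widehat S,a_{J^c})\big|\le\lambda\|\widehat a-a_{J^c}\|^2+\Big|\sum_{J'}w_i\big(\theta_i^{(4)}\theta_i^{(5)}-a_i^2\big)\Big| .$$

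The weights depend only on $Y_1,Y_2,Y_3$, and $|w_i|\le\lambda$. Condition on these three processes and apply (11) to $Y_4,Y_5$ and the single vector $w/\lambda$. Together with Lemma 3.1 and (18), this shows in both cases that it is likely that

$$\big|\Delta_n-R(\widehat S,S-\widehat S)\big|\lesssim\lambda\delta^2=2K\delta^{1+\gamma}.$$

The norm $\|S-\widehat S\|$ is always bounded by a constant, so $|R(\widehat S,S-\widehat S)|\le C\lambda\le n$. Therefore the truncation of $\Delta_n$ does not increase the error, and the truncated error never exceeds $2n$. It follows that the third term of (17) has second moment $\lesssim\delta^{2+2\gamma}$.

It remains to compare the second term of (17) with $\Lambda_n(S)$. Since $Z$ is independent of $\widehat S$, replacing $W'(\widehat S)$ by $\Phi'(S)$ produces an error with second moment at most

$$\frac C{n'}E\|W'(\widehat S)-\Phi'(S)\|^2\le\frac Cn\Big(\delta^{2\gamma}+E\|\widehat S-S\|^{2\gamma}\Big)=o(n^{-1}).$$

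Replacing $Z/n'$ by $X/n$ then produces a centered error with variance $\sigma^2(S)(1/n'-1/n)=o(n^{-1})$. This proves (15).

If $\gamma>\gamma_*$, then $\delta_n^{2+2\gamma}\le n^{-1-c}$, and (3) follows uniformly. □

## 4. Concluding remarks

1. For $\kappa=0$ the quantity $\delta_n=n^{-2\beta/(4\beta+1)}$ is the rate of nonparametric testing [8]. It takes the place of the estimation rate $n^{-\beta/(2\beta+1)}$ in the argument of [10]. For $\gamma=1$ the condition becomes $\beta>1/4$, the familiar threshold for the integral of a squared density [3]. In general $(1+\kappa)/(4\beta)$ is the arithmetic mean of $1/(2\beta)$ and $\kappa/(2\beta)$. The latter is the threshold of Theorem 1.1 for a Hölder class with the entropy exponent of $\mathcal A$.

2. Below the threshold, (4) and (15) identify the rate $\delta_n^{1+\gamma}$ for the hardest functional, up to logarithmic factors. This holds for $\{a^*\}$ with any $\beta>0$, and for $\mathcal A_\kappa$ with $\beta>1/4$. We have not proved a matching upper bound in Case B for $\beta\le1/4$; there Theorem 2.2 already excludes efficiency for $\mathcal A_\kappa$. A particular set with the same entropy exponent may be easier than $\mathcal A_\kappa$.

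3. The auxiliary randomization can be removed. Since $\Lambda_n(S)$ is a function of $X$, Jensen's inequality shows that (15) remains true for the conditional expectation of (14) given $X$. We make no claim about the cost of computing either estimate.

4. The symmetry and the two-point form of the signs were both used: the first in Lemma 3.2, the second in recovering the visible coefficients and in the lower bound for Case A. Other laws of the coefficients, and functionals with more than one derivative, are not treated here.
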